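# Approximately Optimal Shared-Memory Schedules for SDF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Synchronous Data Flow (SDF) program runs by repeating a periodic schedule, and the schedule determines how many tokens must be stored. Jones, Mestre and Scholz showed that, when the initial tokens may be chosen freely, a priority queue with one key per actor generates an optimal schedule for separate buffers. For a shared memory they found the problem NP-hard. We ask how close to the shared-memory optimum such a small online scheduler can get.

Consider any consistent SDF graph with $n$ actors, period length $L$ and largest repetition count $R$. We construct initial tokens and priorities whose peak token count is within a factor $O(\log n\log\log n+\log R)$ of the optimum. The scheduler needs $O(n\log L)$ words and $O(\log L)$ operations per firing. For acyclic graphs that must start with empty channels, we compute an explicit schedule within a factor $O(\log n)$ of the best such schedule, whatever the rates. The best previous bound for that case is $O(\log L)$. Both constructions are deterministic and take time polynomial in $L$ and the input length.

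**Keywords:** Synchronous Data Flow (SDF) · Scheduling · Shared memory · Approximation algorithms

## 1 Introduction

An SDF program [14] consists of actors that exchange tokens over FIFO channels at fixed rates. Since the rates are known, a compiler can choose a sequence of firings that restores the contents of every channel, and repeat it forever. This choice costs memory twice: the tokens must be stored, and so must the schedule. A period can be exponentially longer than the program, so the second cost matters too.

Jones, Mestre and Scholz [11] control both costs when every channel has its own buffer and the compiler may choose the initial tokens. Their algorithm CANONICAL minimizes all buffers at once and generates its schedule from a priority queue of actors. They also consider a third objective, (P3), which is the largest number of tokens present at one time. It models a memory shared by all channels. For (P3) they establish NP-hardness and give no algorithm.

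NP-hardness does not tell us whether the small scheduler must be given up. A schedule that uses shared memory well parks one group of actors in a state with few tokens while another group works. Suitable parking states depend on the arithmetic of the rates and recur irregularly. It is not evident that they can be described much more briefly than by listing them. We therefore ask: *can a priority queue with simple keys also come close to the optimum for shared memory?*

**Contributions:** We show that it can. Let $n$ be the number of actors, $L$ the period length and $R\le L$ the largest repetition count.

- With freely chosen initial tokens, we approximate (P3) within $O(\log n\log\log n+\log R)$ on every consistent graph (Theorem 1). The schedule is built from truncated loops and can be run from a priority queue in $O(n\log L)$ words. We know of no earlier polylogarithmic guarantee for this problem, even for unit rates and explicitly stored schedules.
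- For acyclic graphs with no initial tokens, we approximate the least peak within $O(\log n)$, using an explicit schedule (Theorem 2). Expanding the graph into its $L$ firings and applying the recent algorithm of Anand [1] gives $O(\log L)$. Our bound removes the dependence on the rates.

Both algorithms run at compile time, in time polynomial in $L$ and the input length. This is polynomial time for unit rates, but not for general rates.

## 2 Motivating Example

A *stream graph* $G=(V,E)$ has $n$ actors and $m\ge1$ channels, none of them a self-loop. On a channel $e=(u,v)$, a firing of $u$ produces $p(e)$ tokens and a firing of $v$ consumes $c(e)$ tokens. The graph is *consistent* if it has a *repetition vector*, that is, a positive integer vector $r$ with

$$w_e:=p(e)\,r(u)=c(e)\,r(v)\qquad\text{for all } e=(u,v)\in E.$$

We assume that $r$ is given, and put $L=\sum_u r(u)$ and $R=\max_u r(u)$. A *periodic schedule* is a word over $V$ in which each $u$ occurs $r(u)$ times.

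Consider a pipeline $v_1\to\dots\to v_n$ and coprime integers $a<b$. Odd actors have rate $b$ on their channels and fire $a$ times. Even actors have rate $a$ and fire $b$ times. CANONICAL puts at least $a-1$ initial tokens on every channel. For $(a,b)=(2,3)$, running the actors to completion one after another never stores more than six tokens. So CANONICAL can miss the optimum by a factor $\Omega(n)$.

Now take Fibonacci numbers $(a,b)=(F_k,F_{k+1})$ with $a\ge n$. CANONICAL stores $\Omega(na)$ tokens. So does every ordinary loop nest that mentions each actor once. Indeed, neighbours have coprime repetition counts and cannot share a nontrivial loop, so their channel must at some point hold $ab$ tokens.

Truncated loops do better. Let $z_j$ prescribe $F_j$ firings for the odd actors and $F_{j+1}$ for the even ones. These firings change each channel by $\pm(F_{k+1}F_j-F_kF_{j+1})=\pm F_{k-j}$. Choose $i$ with $F_i=\Theta(\sqrt n)$, and let $s_i$ perform $z_i$ in pipeline order. To obtain $s_{j+1}$, run $s_j$ twice and skip an actor once it has reached its count in $z_{j+1}$. Lemmas 1 and 2 below show that, with suitable initial tokens, $s_k$ stores

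$$O\Big(F_i\,a+n\sum_{j=i}^{k}F_{k-j}\Big)=O(a\sqrt n)$$

tokens. We will show that concatenation and truncated loops give good schedules for every consistent graph.

## 3 Problem Statement

A periodic schedule $s$ with initial fill-state $t:E\to\mathbb N$ is *admissible* if no channel ever holds a negative number of tokens. Its *peak* is the largest total number of tokens after any prefix of $s$, including the empty prefix. Objective (P3) asks for the least peak, OPT, over all admissible pairs $(s,t)$. For acyclic $G$, we write $\mathrm{OPT}_0$ for the least peak with $t=0$.

For $S\subseteq V$, let $E(S)$ be the set of channels inside $S$. A *state* on $S$ is an integer vector $x$ with $0\le x(u)\le r(u)$ for $u\in S$. The *progress* of $u$ is $\bar x(u)=x(u)/r(u)$. The firings counted by $x$ change the contents of $e=(u,v)\in E(S)$ by

$$g_e(x)=w_e\,(\bar x(u)-\bar x(v)).$$

Write $\alpha^+=\max(\alpha,0)$ and $\alpha^-=\max(-\alpha,0)$. The *surplus* and *deficit* of $x$ are

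$$\operatorname{sur}(x)=\sum_{e\in E(S)}g_e(x)^+,\qquad \operatorname{def}(x)=\sum_{e\in E(S)}g_e(x)^-.$$

For a word $s$ over $S$, let $x$ range over the count vectors of its prefixes, and set

$$\operatorname{sur}(s)=\max_x\sum_{e\in E(S)}g_e(x)^+,\qquad \operatorname{def}(s)=\sum_{e\in E(S)}\max_x g_e(x)^-.$$

The order of sum and maximum differs because each channel needs its own initial tokens. A periodic schedule $s$ is admissible with $t(e)=\max_x g_e(x)^-$, and its peak is then at most $\operatorname{sur}(s)+\operatorname{def}(s)$.

We use two elementary facts. Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. Then

$$g_e(x\wedge y)\text{ and }g_e(x\vee y)\text{ lie between }g_e(x)\text{ and }g_e(y).\tag{1}$$

Let $w(A,B)$ be the total weight of the channels from $A$ to $B$, and let $A_b=\{u\in S:\bar x(u)>b\}$. Then

$$\int w(A_b,S\setminus A_b)\,db=\operatorname{sur}(x),\qquad \int w(S\setminus A_b,A_b)\,db=\operatorname{def}(x).\tag{2}$$

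Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least 1.

## 4 Scheduling with Flexible Initialization

Our algorithm works recursively on a set $S$ of actors that must make progress at most $\theta$. Either most of $S$ can park cheaply after a fraction of this progress, or $S$ can be cut cheaply. The first case gives a loop and halves $\theta$. The second gives a concatenation of schedules for smaller sets. Throughout, $N=|S|$.

### Composing schedules

Let $D(S)$ be the digraph with arcs $e^+=(u,v)$ and $e^-=(v,u)$ for each $e=(u,v)\in E(S)$. The capacity function $w^+$ equals $w_e$ on $e^+$ and zero on $e^-$. The function $w^-$ does the opposite.

Given an ordered partition $S_1,\dots,S_q$ of $S$, an arc *advances* if it goes from $S_a$ to $S_b$ with $a<b$. For capacities $\kappa$, let $\operatorname{cut}_\kappa$ be the total capacity of the advancing arcs. Let $\operatorname{load}_\kappa(i)$ be the total capacity of those with $a\le i\le b$.

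For a word $s$ with count vector $z$, define

$$\sigma(s)=\operatorname{sur}(s)-\operatorname{sur}(z),\qquad \delta(s)=\operatorname{def}(s)-\operatorname{def}(z).$$

**Lemma 1.** *Let $s=s_1\cdots s_q$, where $s_i$ is a word over $S_i$. If the count vector $z$ of $s$ satisfies $\bar z\le\theta$, then*

$$\sigma(s)\le\max_i\big(\sigma(s_i)+\theta\operatorname{load}_{w^+}(i)\big),\qquad \delta(s)\le\sum_i\delta(s_i)+\theta\operatorname{cut}_{w^-}.$$

*Proof.* Consider a channel $e$ between different parts. If its producer comes first, then at every moment either the producer has finished or the consumer has not started. Hence $-g_e(z)^-\le g_e\le\theta w_e$ throughout. If its consumer comes first, then similarly $-\theta w_e\le g_e\le g_e(z)^+$. Summing the lower bounds proves the claim for $\delta$.

While $s_i$ runs, a channel with both ends before $S_i$, or both ends after it, has $g_e\in\{g_e(z),0\}$. So every channel outside $E(S_i)$ either has $g_e\le g_e(z)^+$ or is counted in $\operatorname{load}_{w^+}(i)$. This proves the claim for $\sigma$. ∎

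Let $s|z$ be the word obtained from $s$ by keeping only the first $z(u)$ occurrences of each $u$.

**Lemma 2.** *Let $s$ have count vector $x$, and let $z\le kx$. The truncated loop $s'=s^k|z$ has count vector $z$, and*

$$\sigma(s')\le\sigma(s)+k\operatorname{sur}(x),\qquad \delta(s')\le\delta(s)+k\operatorname{def}(x).$$

*Proof.* Each prefix of $s'$ has count vector $(ix+y)\wedge z$, where $0\le i<k$ and $y$ counts a prefix of $s$. By (1) and linearity, for either sign,

$$g_e\big((ix+y)\wedge z\big)^\pm\le g_e(z)^\pm+(k-1)\,g_e(x)^\pm+g_e(y)^\pm.$$

Take sums and maxima in the order that each definition requires. ∎

### Finding parking states

Fix a level $\lambda$ and a tolerance $\eta>0$. An actor $u$ is an *outlier* of $x$ if $|\bar x(u)-\lambda|>\eta$. Let $\operatorname{out}(x)$ be the number of outliers.

Nonnegative arc lengths $\ell$ on $D(S)$ define directed distances $d$, possibly infinite. The *spread* of $\ell$ is $N^{-2}\sum_{u,v\in S}\min(d(u,v),1)$. Spread can be maximized, or bounded from below, in a linear program: use variables $d_{uv}\le1$ with $d_{uu}=0$ and $d_{uy}\le d_{ux}+\ell(a)$ for every arc $a=(x,y)$.

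**Lemma 3.** *Let $(s^*,t^*)$ be admissible with peak at most $K$. Let $N\ge2$, $0<\lambda\le1$ and $\eta>0$. At least one of the following holds.*

1. *Some state $x$ on $S$ has $\operatorname{sur}(x)\le K$, $\operatorname{out}(x)\le N/8$, and $g_e(x)^-\le t^*(e)$ for all $e\in E(S)$.*
2. *Some lengths of spread at least $1/48$ satisfy $\eta\sum_e w_e\ell(e^+)\le K$, and $\eta w_e\ell(e^-)\le t^*(e)$ for all $e\in E(S)$.*

*Proof.* During $s^*$, the number of actors of $S$ with progress at least $\lambda$ grows from $0$ to $N$ in unit steps. Let $x$ be the state on $S$ at a moment when this number is $\lfloor N/2\rfloor$. At least $N/3$ actors have progress at least $\lambda$, and at least $N/3$ have less. Admissibility gives $\operatorname{sur}(x)\le K$ and $g_e(x)^-\le t^*(e)$.

If the first case fails, more than $N/16$ outliers lie on one side of $\lambda$. Thus at least $N^2/48$ ordered pairs satisfy $\bar x(u)-\bar x(v)\ge\eta$. Give each arc $(u,v)$ the length $(\bar x(u)-\bar x(v))^+/\eta$. All these pairs are then at distance at least 1, and $\eta w_e\ell(e^\pm)=g_e(x)^\pm$. ∎

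States as in the first case can be found by a standard minimum-cut construction (cf. [9]).

**Lemma 4.** *For $\alpha,\beta\ge0$ and arbitrary rational tables $\varphi_u$, the function $\alpha\operatorname{sur}(x)+\beta\operatorname{def}(x)+\sum_u\varphi_u(x(u))$ can be minimized over states in time polynomial in $L$ and the input length. We may also require $\operatorname{def}(x)=0$, or impose bounds on the coordinates.*

*Proof.* Create a node $(u,i)$ for $1\le i\le r(u)$, with the interval $I_{u,i}=[(i-1)/r(u),\,i/r(u))$. Arcs $(u,i+1)\to(u,i)$ of infinite capacity force the source side of a finite cut to be $\{(u,i):i\le x(u)\}$ for some state $x$.

For $e=(u,v)$, add arcs $(u,i)\to(v,j)$ of capacity $\alpha w_e|I_{u,i}\cap I_{v,j}|$. Add the reverse arcs too, with $\beta$ in place of $\alpha$. Together they contribute $\alpha g_e(x)^++\beta g_e(x)^-$ to the cut. The differences $\varphi_u(i)-\varphi_u(i-1)$ are node costs, which arcs from the source or to the sink represent up to an additive constant. The extra constraints are enforced by sufficiently large penalties. ∎

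### Cutting the graph

We round lengths by region growing [15,19]; see Sect. 6 for its closest uses. Put $\gamma=1/480$ and $h(U)=\log(2N/|U|)$. Fix lengths $\ell$ of spread at least $1/96=5\gamma$.

A *volume* for capacities $\kappa$ is a vertex weighting $\mu$ with $\mu(S)>0$ such that $\mu(v)$ is at least the sum of $\kappa(a)\ell(a)$ over the arcs $a$ leaving $v$. For $X\subseteq S$, let $B_X(v,\rho)=\{u\in X:d(v,u)\le\rho\}$.

**Lemma 5.** *Let $\mu$ be a volume for $\kappa$.*

*(a) We can find $Y\subseteq S$ with $|S\setminus Y|\le(1-\gamma)N$ and $\kappa(Y,S\setminus Y)=O(\mu(S))$, such that $|B_S(v,\gamma)|\le(1-\gamma)N$ for all $v\in Y$. No arc of length zero leaves $Y$. One set $Y$ can serve two pairs $(\kappa,\mu)$ at once.*

*(b) Let $\xi>0$, and let $B=B_X(v,\rho)$ with $\rho$ uniform in $[a,b)$. Then*

$$\mathbb E\left[\frac{\kappa(B,X\setminus B)}{\xi+\mu(B)}\right]\le\frac{\ln(1+\mu(X)/\xi)}{b-a}.$$

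*Proof.* (a) Let $Z$ be the set of vertices $v$ with $|B_S(v,2\gamma)|\le(1-\gamma)N$. Every other vertex has $\sum_u\min(d(v,u),1)\le3\gamma N$. The bound on the spread therefore gives $|Z|\ge2\gamma N$.

Take $Y=\{u:d(Z,u)\le\rho\}$ with $\rho$ uniform in $[0,\gamma)$. The size bounds follow from $Z\subseteq Y$ and the triangle inequality. An arc $a$ leaves $Y$ with probability at most $\ell(a)/\gamma$, so $\kappa(Y,S\setminus Y)/\mu(S)$ has mean at most $1/\gamma$. For two pairs, choose $\rho$ to minimize the sum of the two ratios.

(b) Let $V(\rho)$ be $\xi$ plus the integral of the boundary capacity over the radii in $[a,\rho]$. An arc is on the boundary for a range of radii no longer than its length, and only when its tail is in the ball. Thus $V(\rho)\le\xi+\mu(B_X(v,\rho))$. The ratio in the statement is at most $V'/V$ almost everywhere, and integration gives the claim. ∎

There are at most $N$ distinct balls around a vertex, so good radii can be found deterministically.

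**Lemma 6.** *Let $\mu_1,\mu_2$ be volumes for $\kappa_1,\kappa_2$, and let $\Lambda=1+\lceil\log\log N\rceil$. In polynomial time we can find an ordered partition with $|S_i|\le(1-\gamma)N$ and*

$$\operatorname{load}_{\kappa_1}(i)=O\big(\Lambda\,h(S_i)\,\mu_1(S)\big),\qquad \operatorname{cut}_{\kappa_2}=O\Big(\Lambda\sum_i h(S_i)\,\mu_2(S_i)\Big).$$

*Proof.* Take $Y$ from Lemma 5(a), and make $S\setminus Y$ the last part if it is nonempty. Starting from $X=Y$, we remove balls from $X$ and list them in order of removal.

Let $\rho_j=\gamma(1-(j+1)/\Lambda)$. There are phases $j=0,\dots,\Lambda-1$. In phase $j$, as long as some $v\in X$ has $|B_X(v,\rho_j)|\ge N/2^{2^j}$, remove a ball $U$ around $v$ with radius in $[\rho_j,\rho_{j-1})$. The last phase empties $X$, since its threshold is at most 1. All radii are below $\gamma$, which gives the size bound.

A ball removed in phase $j\ge1$ has fewer than $N/2^{2^{j-1}}$ vertices, because phase $j-1$ has ended. Hence $h(U)\ge2^{j-1}$, and this also holds for $j=0$.

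To choose the radius, apply Lemma 5(b) to both capacity functions, with $\xi_k=2^{-j}2^{-2^j}\mu_k(S)$ for $k=1,2$. For some radius the sum of the two ratios is $O(\Lambda2^j)$. Since $|U|\ge N/2^{2^j}$, that radius gives

$$\kappa_k(U,X\setminus U)=O\big(\Lambda\,(2^j\mu_k(U)+\mu_k(S)|U|/N)\big).\tag{3}$$

Every advancing arc leaves $Y$ or is counted in (3). Summing (3) over all balls proves the bound on the cut, as $h\ge1$. The load at a ball $U$ involves only arcs leaving $Y$ and the boundaries of balls removed no later than $U$. Their phases are at most that of $U$, so (3) proves the load bound. The load at $S\setminus Y$ involves only arcs leaving $Y$. ∎

### The algorithm

The algorithm uses a guess $K$ for the peak and a real guess $\hat t$ for the initial tokens, with

$$\hat t(e)\ge K/m\ \text{ for all } e,\qquad \hat t(E)\le3K.\tag{4}$$

Here $\hat t(E')$ denotes the sum over $E'$. We explain how to find the guesses in Lemma 8. For given $S$ and $\eta$, let $F(t)$ be the largest spread subject to $\eta\sum_e w_e\ell(e^+)\le K$ and $\eta w_e\ell(e^-)\le t(e)$ for all $e\in E(S)$.

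A call BUILD$(S,\theta,z)$ requires $\bar z\le\theta$ and returns a word with count vector $z$. Vectors passed to a call are restricted to its actors. The first call is BUILD$(V,1,r)$.

**Algorithm 1.** BUILD$(S,\theta,z)$

```
 1. if E(S) is empty then return the words u^z(u), u in S, concatenated
 2. η ← θ/10;  τ ← t̂(E(S))
 3. x ← a state minimizing Ψ(x) = sur(x)/K + def(x)/(4τ) + 8·out(x)/N,
        with outliers taken at level 3η and tolerance η
 4. if Ψ(x) ≤ 3 then                                      // loop step
 5.    choose ρ in [0,η) minimizing cut_{w+}/K + cut_{w-}/(4τ) for
          S1 = {x̄ > 4η+ρ},  S2 = {η+ρ < x̄ ≤ 4η+ρ},  S3 = {x̄ ≤ η+ρ}
 6.    s ← BUILD(S2, θ/2, x)
 7.    return BUILD(S1,θ,z) · (s^10 | z) · BUILD(S3,θ,z)
 8. if F(t̂) ≥ 1/96 then                                   // partition step
 9.    apply Lemma 6 to the maximizing lengths, with κ1 = θw+, κ2 = θw-
10.    return BUILD(S1,θ,z) ··· BUILD(Sq,θ,z)
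11. abort the whole computation
```

In line 9 we use a volume $\mu_1$ of total $10K$. We let $\mu_2(v)$ be ten times the sum of $\hat t$ over the channels of $E(S)$ entering $v$. The constraints defining $F$ allow both choices. On $S_2$ we have $\theta/10<\bar x<\theta/2$. So the call in line 6 is legal, and ten iterations suffice in line 7.

**Lemma 7.** *If the guesses satisfy (4), the recursion has depth $O(\log n+\log R)$. If it does not abort, its result satisfies*

$$\operatorname{sur}(s)+\operatorname{def}(s)=O\big(K(\log n\log\log n+\log R)\big).$$

*Proof.* In a loop step, $S_1\cup S_3$ consists of outliers and so has at most $3N/8$ actors. The set $S_2$ is therefore nonempty. Its actors have positive progress below $\theta/2$, so $\theta/2>1/R$. Hence any path of the recursion halves $\theta$ at most $\log R$ times. Every other move shrinks the actor set by a constant factor, so there are $O(\log n)$ of them. By telescoping, the values $h(S_i)$ met at the partition steps of a path sum to $O(\log n)$.

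In a loop step, $\operatorname{sur}(x)/K+\operatorname{def}(x)/(4\tau)\le3$. By (2), the quantity minimized in line 5 has mean at most $3/\eta$. Thus $\theta\operatorname{cut}_{w^+}\le30K$ and $\theta\operatorname{cut}_{w^-}\le120\tau$. By Lemmas 1 and 2, the step adds at most $60K$ to the largest $\sigma$ of its children, and at most $240\tau$ to the sum of their $\delta$.

In a partition step, Lemmas 1 and 6 add $O(\Lambda h(S_i)K)$ to the $\sigma$ of child $i$. They add $O(\Lambda\sum_i h(S_i)\mu_2(S_i))$ to the sum of the $\delta$.

So $\sigma(s)$ is bounded by the largest total along one path, which is $O(K(\log n\log\log n+\log R))$. For $\delta(s)$, charge each channel $e\in E(S)$ the amount $240\,\hat t(e)$ at a loop step. At a partition step, charge it $O(\Lambda h(S_i)\hat t(e))$, where $S_i$ contains its consumer. All charges to $e$ occur on the path of its consumer, so they total $O(\hat t(e)(\log n\log\log n+\log R))$. Finally, $\hat t(E)\le3K$ and $\operatorname{sur}(r)=\operatorname{def}(r)=0$. ∎

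**Lemma 8.** *If $K\ge\mathrm{OPT}$, then in time polynomial in $L$, $\log K$ and the input length we can find a guess $\hat t$ satisfying (4) for which BUILD does not abort.*

*Proof.* Let $(s^*,t^*)$ be optimal, so that $t^*(E)\le K$. Suppose a call on $S$ aborts. Keeping its $\eta$ and $\tau$ fixed, define

$$H(t)=48F(t)+\frac{t(E(S))}{4\tau}\qquad(t\ge0).$$

This function is concave and nondecreasing, and $H(\hat t)<3/4$.

We claim that $H(t^*)\ge1$. This is clear if $t^*(E(S))\ge4\tau$. Otherwise the first case of Lemma 3 would give a state with $\Psi\le3$, and line 4 found none. So the second case holds, and $F(t^*)\ge1/48$.

An optimal dual solution of the linear program for $F(\hat t)$ gives a vector $a$ with $H(t)\le H(\hat t)+a\cdot(t-\hat t)$ for all $t\ge0$. Therefore $a\cdot(t-\hat t)>1/4$ for every $t\ge t^*$. In particular, we have a hyperplane separating $\hat t$ from the cube $Q=t^*+[K/m,2K/m]^E$.

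Every point of $Q$ satisfies (4). Run the ellipsoid method [8] from the ball of radius $3K$ about the origin. At each centre, either use a violated constraint of (4) or run BUILD. Unless BUILD succeeds, we obtain a cut that retains $Q$. Since $Q$ has volume $(K/m)^m$, success occurs within a number of iterations polynomial in $m$. Each run of BUILD makes $O(n\log L)$ calls, and each call takes polynomial time by Lemmas 4 and 6. ∎

We can now state the main result. A word of memory has $\Theta(\log L)$ bits.

**Theorem 1.** *For every consistent stream graph, a deterministic algorithm running in time polynomial in $L$ and the input length finds an admissible pair $(s,t)$ with peak*

$$O(\log n\log\log n+\log R)\cdot\mathrm{OPT}.$$

*After this preprocessing, $s$ can be generated online from a priority queue with one entry per actor, using $O(n\log L)$ words and $O(\log L)$ word operations per firing.*

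*Proof.* Try $K=1,2,4,\dots$, allowing each value the number of iterations from Lemma 8. The first success has $K\le2\,\mathrm{OPT}$. Simulate one period to find the least admissible $t$. Lemma 7 bounds the peak.

The schedule is described by a tree of concatenations and truncated loops, with one leaf per actor. Label the children of each concatenation with an order-preserving prefix-free code, using at most $\log(N/|S_i|)+2$ bits for child $i$ [7]. To compute the key of firing number $k\in\{0,\dots,r(u)-1\}$ of $u$, walk from the root to the leaf of $u$:

- At a concatenation, append the label of the child containing $u$.
- At a loop whose body has count vector $x$, append $\lfloor k/x(u)\rfloor$ in four bits, and replace $k$ by $k\bmod x(u)$.

Read the result as a binary fraction. The label lengths telescope, so a key has $O(\log L)$ bits.

Concatenation orders firings by child, a loop orders them by iteration, and truncation preserves order. By induction on the tree, the keys are therefore nondecreasing along $s$. Firings of different actors have different keys, because the labels are prefix-free. So repeatedly firing the actor with the least next key generates $s$. An actor that has finished the period waits in a second queue, and the queues are swapped when the first is empty. Each actor stores the $O(\log L)$ entries of its path, and a queue operation costs $O(\log n)$. ∎

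*Remark.* For unit rates and $r\equiv1$, Theorem 1 is a polynomial-time $O(\log n\log\log n)$-approximation. A better ratio would improve on the same bound for minimum feedback arc set [5,19]. Indeed, take $m$ disjoint copies of a digraph with $m$ arcs and minimum feedback arc set of size $\phi\ge1$. Running the copies one at a time shows that $\mathrm{OPT}\le m\phi+m\le2m\phi$. Conversely, in any admissible solution, the channels with initial tokens form a feedback arc set of each copy.

## 5 Scheduling without Initial Tokens

In this section $G$ is acyclic and $t=0$. There is now no deficit to pay for, which lets us remove both $\log\log n$ and $\log R$ from the ratio. We start with a one-capacity version of Lemma 6.

**Lemma 9.** *Given lengths of spread at least $1/96$ and a volume $\mu$ for $\kappa$, we can find in polynomial time an ordered partition with $|S_i|\le(1-\gamma)N$ and $\operatorname{load}_\kappa(i)=O(h(S_i)\mu(S))$, in which no arc of length zero advances.*

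*Proof.* Scale $\kappa$ and $\mu$ so that $\mu(S)=1$, then add $1/N$ to each $\mu(v)$. Take $Y$ from Lemma 5(a) and put $S\setminus Y$ last. Its load is $O(1)$.

We partition $Y$ by a recursive procedure on pairs $(U,\Delta)$ with $\mu(U)\le2\Delta/\gamma$, starting with $(Y,\gamma)$. The procedure sets $X=U$ and removes balls in two stages, listing them in order of removal.

1. While some $v\in X$ has $\xi:=\mu(B_X(v,\Delta/2))\ge\mu(U)/4$, remove a ball around $v$ with radius in $[\Delta/2,\Delta)$. This ball is a final part.
2. While $X\ne\emptyset$, choose $v\in X$ maximizing $\xi:=\mu(B_X(v,\Delta/4))$. Remove a ball $U'$ around $v$ with radius in $[\Delta/4,\Delta/2)$, and recurse on $(U',\Delta/4)$.

In stage 2 we have $\mu(U')<\mu(U)/4$. So the invariant holds and the depth is $O(\log N)$. The size bound follows from Lemma 5(a). No arc of length zero goes from a ball to the rest of $X$.

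By Lemma 5(b), each radius can be chosen so that the removed ball $U'$ has boundary capacity at most $(8\mu(U')/\Delta)\ln(1+\mu(U)/\xi)$. The values $\xi$ are at least $\mu(U)/4$ in stage 1. In stage 2 they are smaller than that and nonincreasing. Hence, within this call, the boundaries of all balls up to and including $U'$ have total capacity $O(\log(2\mu(U)/\xi))$. In stage 1 this is $O(1)$.

Consider the sets $Y=U_0\supseteq U_1\supseteq\dots\supseteq U_k$ leading to a final part $U_k$. For $1\le i<k$, the set $U_i$ was removed in stage 2 of a call with some parameter $\Delta$ and with some value $\xi_i$. The set $U_{i+1}\subseteq U_i$ lies within distance $\Delta/4$ of a vertex of $U_i$. The maximal choice of $\xi_i$ therefore gives $\mu(U_{i+1})\le\xi_i$.

An arc in the load at $U_k$ either leaves $Y$, or is cut in the call on some $U_{i-1}$ by a ball removed no later than $U_i$. The load is thus

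$$O\Big(1+\sum_{i=1}^{k-1}\log\frac{2\mu(U_{i-1})}{\mu(U_{i+1})}\Big)=O\Big(k+\log\frac{\mu(U_0)}{\mu(U_k)}\Big).$$

Since $4^{k-1}\le\mu(U_0)/\mu(U_k)\le2N/|U_k|$, this is $O(h(U_k))$. ∎

Call a state on $S$ *valid* if its deficit is zero. A valid state $x$ holds $M(x)=\sum_{e\in E(S)}g_e(x)$ tokens. By (1), valid states are closed under $\wedge$ and $\vee$. By linearity,

$$M(x\wedge y)+M(x\vee y)=M(x)+M(y).\tag{5}$$

A step between valid states $y$ and $y'$ has the *active set* $U=\{u:y'(u)>y(u)\}$. Other coordinates may decrease. The step is *good* if $U$ is empty, or if $|U|\le(1-\gamma)N$ and $M(y),M(y')\le CK\,h(U)$. Here $C$ is a sufficiently large absolute constant. Shrinking the active set preserves these conditions.

The next lemma goes directly to the scale at which $S$ can be cut. This avoids paying for each halving of $\theta$.

**Lemma 10.** *If $K\ge\mathrm{OPT}_0$ and $N\ge2$, we can find a sequence of good steps from $0$ to $r$ on $S$, in time polynomial in $L$, $\log K$ and the input length.*

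*Proof.* Let $\Phi$ be the least value of $\sum_e w_e\ell(e^+)$ over lengths of spread at least $1/48$ with every $\ell(e^-)=0$. Such lengths exist: give length 1 to the arcs $e^+$ leaving the first half of a topological order, and length 0 to all others. Since $K\ge\max_e p(e)$, this also shows that $\Phi\le mKR$.

Apply Lemma 9 to optimal lengths, with $\kappa=w^+$ and a volume of total $\max(\Phi,K)$. Put $A_i=S_1\cup\dots\cup S_i$ and $W_i=w(A_i,S\setminus A_i)$ for $0\le i\le q$. No channel of $E(S)$ enters $A_i$, because no arc $e^-$ advances. Also,

$$W_{i-1},\,W_i=O\big(\max(\Phi,K)\,h(S_i)\big).$$

If $\Phi\le20K$, take the states that equal $r$ on $A_i$ and zero elsewhere. They hold $W_i$ tokens and form the required sequence.

Otherwise put $\eta=2K/\Phi<1/10$. With $t^*=0$, the second case of Lemma 3 would give lengths of cost at most $\Phi/2$, which is impossible. So the first case holds at every level $\lambda\in(0,1]$. Minimizing $M(x)/K+8\operatorname{out}(x)/N$ over valid states by Lemma 4 thus gives a state $x_\lambda$ with

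$$M(x_\lambda)\le2K,\qquad\operatorname{out}(x_\lambda)\le N/4.\tag{6}$$

We take $x_0=0$ and $x_1=r$. Divide $[0,1]$ into $\lceil1/\eta\rceil=O(mR)$ equal intervals. It suffices to connect $x_\lambda$ to $x_{\lambda'}$ for each such interval $[\lambda,\lambda']$.

Let $z=x_{4\eta}$. By (2), for some $b\in[5\eta,6\eta)$ the set $T=\{u:\bar z(u)>b\}$ has $w(T,S\setminus T)\le2K/\eta$. It consists of outliers of $z$, and no channel of $E(S)$ enters it.

Let $z_i$ equal $z$ on $T\cup A_i$ and zero elsewhere. This state is valid. A channel $e=(u,v)$ leaving $T\cup A_i$ has $\bar z(v)<6\eta$, so $g_e(z_i)\le g_e(z)+6\eta w_e$. Consequently,

$$M(z_i)\le14K+6\eta W_i.$$

Now use the sequence

$$x_\lambda,\quad(x_\lambda+z_0)\wedge r,\quad\dots,\quad(x_\lambda+z_q)\wedge r,\quad x_{\lambda'}.$$

By (1), these states are valid and $M((x_\lambda+z_i)\wedge r)\le16K+6\eta W_i$. Note that $W_0=W_q=0$ and $\eta\Phi=2K$.

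The first step is active only on $T$, where $|T|\le N/4$. The step from index $i-1$ to index $i$ is active only on $S_i$. All these steps are good. For the last step, recall that $z_q=z$. An actor that is an outlier of none of $x_\lambda$, $z$ and $x_{\lambda'}$ satisfies

$$\bar x_\lambda(u)+\bar z(u)\ge\lambda+2\eta\ge\bar x_{\lambda'}(u).$$

So at most $3N/4$ actors are active in the last step, and it is good too. ∎

The sequence may undo firings. An uncrossing argument repairs this at no cost.

**Lemma 11.** *Given valid states $0=y_0,y_1,\dots,y_k=r$, we can find, using $k$ minimum cuts, valid states $0=a_0\le a_1\le\dots\le a_k=r$ with $M(a_i)\le M(y_i)$, such that the active set of each step is contained in that of the original step.*

*Proof.* Suppose that a chain $a_0\le\dots\le a_j$ with the stated properties has been built, and that $a_j\ge y_j$. Use Lemma 4 to find a state $x$ minimizing $M$ over the valid states between $y_{j+1}$ and $y_{j+1}\vee a_j$. Replace each $a_i$ by $a_i\wedge x$, and append $a_{j+1}=x$.

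Both $y_{j+1}$ and each $a_i\vee x$ are candidates in this minimization. Hence $M(x)\le M(y_{j+1})$, and (5) gives $M(a_i\wedge x)\le M(a_i)$. Taking minima with $x$ does not enlarge the earlier active sets. If $u$ is active in the new step, then $x(u)$ exceeds the old $a_j(u)$. This forces $y_{j+1}(u)>a_j(u)\ge y_j(u)$. At the end, $a_k\ge y_k=r$. ∎

**Theorem 2.** *For every consistent acyclic stream graph, a deterministic algorithm running in time polynomial in $L$ and the input length finds a periodic schedule that is admissible with $t=0$ and has peak $O(\log n)\cdot\mathrm{OPT}_0$.*

*Proof.* Suppose first that $K\ge\mathrm{OPT}_0$. We order blocks of firings recursively, starting with the block of all $L$ firings. Let $S$ be the set of actors occurring in a block. If $|S|=1$, list the firings in their natural order. Otherwise compute a chain $a_0\le\dots\le a_k$ of good steps on $S$ by Lemmas 10 and 11. Put the $j$-th firing of $u$, if it belongs to the block, into sub-block $i$ when $a_{i-1}(u)<j\le a_i(u)$. Recurse on the nonempty sub-blocks in order.

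The number of actors shrinks by a constant factor at each level. So there are $O(\log n)$ levels, each with at most $L$ blocks. The firings of each actor stay in their natural order.

By the FIFO discipline, each token has a fixed producing firing and a fixed consuming firing. Consider the call that first separates them. Its states are valid, so any of them that includes the consuming firing also includes the producing one. The producer therefore lands in the earlier sub-block, and the schedule is admissible.

Now fix a firing $f$ and a token present just after it. The block of the call that separates the token's two firings contains $f$, since blocks are contiguous in the schedule. If $f$ lies in sub-block $i$, then the token is present in $a_{i-1}$ or in $a_i$. Hence this call accounts for at most

$$M(a_{i-1})+M(a_i)=O\big(K\log(2N/N')\big)$$

tokens, where $N'$ is the number of actors in that sub-block. These bounds telescope to $O(K\log n)$ over the blocks containing $f$.

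To find $K$, start at $\max_e p(e)\le\mathrm{OPT}_0$. Double $K$ and restart whenever a computed state violates (6). The analysis applies to every run that completes, and the first such run has $K\le2\,\mathrm{OPT}_0$. ∎

## 6 Related Work

Objective (P3) with flexible initialization and the priority-queue scheduler come from [11]. Murthy and Bhattacharyya [16] give heuristics for sharing buffers in compact schedules. Fradet, Girault and Honorat [6] minimize the peak by graph transformations and branch and bound after expanding the SDF graph. Loop nests that mention each actor once are treated in [3]. They have been extended with nested procedure calls [13] and dynamic loop counts [17] to reduce buffer sizes. Our truncated loops are close in spirit to these extensions, and Theorem 1 adds a guarantee against all schedules for shared memory.

For task graphs, approximating peak storage by recursive cuts goes back to Ravi, Agrawal and Klein [18]. Directed separators give the ratio $O(\log^{3/2}L)$ for $L$ tasks (see [10]). Anand [1] improved this to $O(\log L)$ by greedy region growing. When $r\equiv1$, Theorem 2 recovers that bound. Its new content is that the number of actors can replace the number of firings.

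We claim no novelty for region growing itself. Lemmas 5, 6 and 9 are the forms we need of a technique developed in [15,19,2,1]. In particular, the $\log\log$ radius schedule is in the manner of Seymour [19], and Bansal, Katzelnick and Schwartz [2] pay for cuts by the drop in piece size in a min-max layout problem. Uncrossing with minimum cuts, as in Lemma 11, is used for peak memory in [10,12]. Turning a failed rounding into an ellipsoid cut, as in Lemma 8, is the round-or-cut method [4]. The ingredients specific to SDF are the dichotomy of Lemma 3 and the reuse of one parking state throughout the period in Lemmas 2 and 10.

## 7 Conclusion

With freely chosen initial tokens, a small priority-queue scheduler can come within a factor $O(\log n\log\log n+\log R)$ of the optimal shared memory. For acyclic graphs that start empty, an explicit schedule achieves the factor $O(\log n)$, independently of the rates. Both results need preprocessing time polynomial in the period length. We leave open whether the term $\log R$ can be removed from Theorem 1, and whether Theorem 2 extends to arbitrary prescribed initial tokens.
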